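# Neural Network with Feedback Smoothing for Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

We study the smoothing projection network of Li, Liu, and Zhu for minimizing $\|Ax-b\|^2+\lambda\|Dx\|_1$ over a closed convex set, and we let one additional neuron control its smoothing parameter. We assume only that a minimizer exists and that the initial point is feasible. Then the state converges to a minimizer, the activations converge to the dual solution of least norm, and both the objective error and the speed are $o(1/t)$. For polyhedral constraints all of this convergence is exponential, with no condition on $A$ or $D$. No nonincreasing smoothing schedule prescribed in advance gives both an $o(1/t)$ objective error and convergent activations on all problems. We also prove the two $o(1/t)$ rates for the original network and show that they are sharp for both networks.

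## 1. Introduction

A signal whose transform $Dx$ is sparse is commonly estimated from noisy measurements $b\approx Ax$ by solving

$$\min\ \|Ax-b\|^2+\lambda\|Dx\|_1\quad\text{s.t. } x\in\Omega, \tag{1}$$

where $\lambda>0$, $D\in\mathbb R^{p\times n}$, and $\Omega$ is closed and convex. The dual solutions of (1), called certificates, are also informative. If a certificate $w$ has $|w_i|<1$, then $(Dx)_i=0$ at every minimizer. Certificates of least norm are a basic tool in the study of support recovery [2].

Li, Liu, and Zhu [1] proposed to solve (1) by the network

$$\dot x=-x+P_\Omega\big[x-2A^T(Ax-b)-\lambda D^Tu\big],\qquad u=P_{[-1,1]^p}(Dx/\mu), \tag{2}$$

with smoothing parameter $\mu(t)=e^{-t}$. We call $u$ the vector of activations. Their main result [1, Theorem 7] asserts that $x(t)$ approaches the solution set and that $\|\dot x(t)\|$ decreases to zero. It gives no rate and does not address $u(t)$. Its monotonicity assertion also needs correction; see Example 1.

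Related dynamics are well studied. The smooth autonomous projection flow is analyzed in [3], and smoothing networks for nonconvex problems in [4]. General convergence theorems for flows of a time-dependent convex function rest on summability conditions [5, 6]. For smoothed objectives, the closest result we know is that of Adly, Maulén, and Vilches [7], who obtain an $O(1/t)$ objective error for the unconstrained first-order flow when $\int\mu\,dt<\infty$.

Other architectures give other guarantees. Second-order smoothing systems reach an $O(1/t^2)$ objective error when $\int t\mu\,dt<\infty$ [7, 8]. Proximal gradient dynamics decrease the Lasso objective exponentially [9], but for (1) they need the proximal map of $\lambda\|D\cdot\|_1$ restricted to $\Omega$. Regularized primal-dual systems select least-norm solutions by carrying the whole dual vector as a further state [10].

In this paper we keep (2) and generate $\mu$ by the scalar feedback law $\dot\mu=-\max\{\mu^2,\ \mu-Q/\mu\}$, where $Q$ is the rate at which the motion of $x$ dissipates energy. For every solvable problem and feasible initial point we prove the following.

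- The state converges to a minimizer and the activations converge to the least-norm certificate. The objective error and the speed are $o(1/t)$ (Theorem 11).
- If $\Omega$ is polyhedral, the same network converges exponentially and identifies the support of the limit of $Dx(t)$ in finite time (Theorem 12).

The two $o(1/t)$ rates also hold for the original network (Theorem 10), and they are sharp (Theorem 13). Feedback is necessary: under every prescribed nonincreasing schedule, either the $o(1/t)$ objective rate or the convergence of $u$ fails on some problem (Theorem 14). In particular, $u$ can diverge under every integrable schedule, including $e^{-t}$.

The idea of reducing $\mu$ quickly only when a residual is small comes from discrete smoothing methods such as that of Zhang and Chen [11], where it yields stationarity of accumulation points. We also use Nesterov's representation of the smoothing [12], Fukushima's regularized gap function [13], and Opial's argument [14].

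*Notation.* The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$. For a closed convex set $X$, $P_X$ is the projection and $N_X$ the normal cone. Derivatives of locally Lipschitz functions are taken almost everywhere. Constants may depend on the problem and the initial point.

## 2. Preliminary Results

We treat the more general problem

$$\min\ f(x):=\max_{w\in U}L(x,w)\quad\text{s.t. }x\in\Omega,\qquad L(x,w)=g(x)+\lambda\langle w,Dx\rangle. \tag{3}$$

Throughout, $g:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient, $U\subset\mathbb R^p$ is nonempty, compact, and convex, and **the solution set $S$ is nonempty**. The optimal value is $f^*$.

Problem (1) is the case $g=\|Ax-b\|^2$, $U=[-1,1]^p$. Other choices of $U$ give the group Lasso, isotropic total variation, and the nuclear norm. We call (3) *polyhedral* if $g$ is a polynomial of degree at most two and $\Omega$ and $U$ are polyhedra.

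**Definition 1.** A *schedule* is a positive, nonincreasing, locally Lipschitz function $\mu$ on $[0,\infty)$ that tends to zero.

**Proposition 2.** *Let $X$ be nonempty, closed, and convex.*

(i) *We have $y-P_Xy\in N_X(P_Xy)$, and the $C^1$ function $\frac12\operatorname{dist}(y,X)^2$ has gradient $y-P_Xy$.*

(ii) *Let $\dot y=\alpha(t)(c(t)-y)$ with $\alpha\ge0$ and $c$ continuous. If $y(0)$ and all $c(t)$ lie in $X$, then $y(t)\in X$.*

(iii) *(Sion [15].) A continuous convex-concave function $\ell$ on $X\times U$ satisfies $\inf_X\max_U\ell=\max_U\inf_X\ell$.*

(iv) *(Robinson [16].) Let $R$ be a map between Euclidean spaces whose graph is a finite union of polyhedra, with $R^{-1}(0)\ne\emptyset$. There are $C,\delta>0$ such that $\operatorname{dist}(y,R^{-1}(0))\le C\|R(y)\|$ whenever $\|R(y)\|\le\delta$.*

Part (i) is standard. Part (ii) holds because variation of constants writes $y(t)$ as an average of $y(0)$ and values of $c$, as in [1, Theorem 6].

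The dual function $q(w)=\inf_\Omega L(\cdot,w)$ is concave and upper semicontinuous, and $\max_Uq=f^*$ by (iii). Thus the set of *certificates* $U^*=\{w\in U:q(w)=f^*\}$ is nonempty, compact, and convex. The saddle points of $L$ on $\Omega\times U$ form the set $S\times U^*$.

**Definition 3.** Let $u^*$ be the element of $U^*$ of least norm, and let $K=\frac\lambda2\max_U\|w\|^2$. For $\mu\ge0$ put

$$F(x,\mu)=\max_{w\in U}\Big\{L(x,w)+\mu\Big(K-\frac\lambda2\|w\|^2\Big)\Big\},$$

$$E(x,\mu)=F(x,\mu)-f^*-\mu\Big(K-\frac\lambda2\|u^*\|^2\Big).$$

For problem (1), $F$ is exactly the smoothed objective of [1].

**Proposition 4.** *The functions $F$ and $E$ are continuous and jointly convex in $(x,\mu)$, and $f\le F\le f+K\mu$. For $\mu>0$ they are $C^1$, and with $u=P_U(Dx/\mu)$,*

$$\nabla_xF=\nabla g(x)+\lambda D^Tu,\qquad \partial_\mu F\ge0,\qquad \partial_\mu E=\frac\lambda2\big(\|u^*\|^2-\|u\|^2\big)\in[-K,K]. \tag{4}$$

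*Moreover, $E(\bar x,0)=0$ for $\bar x\in S$, and*

$$E(x,\mu)\ge\frac{\lambda\mu}2\|u-u^*\|^2\qquad(x\in\Omega,\ \mu>0). \tag{5}$$

*Proof.* The function $F-g$ is a maximum of linear functions of $(x,\mu)$ over a compact set. For $\mu>0$ the unique maximizer is $u$, which depends continuously on $(x,\mu)$. This gives everything except (5).

The expression being maximized is $\lambda\mu$-strongly concave in $w$. Comparing $u$ with $u^*$ gives $E\ge L(x,u^*)-f^*+\frac{\lambda\mu}2\|u-u^*\|^2$, and $L(x,u^*)\ge f^*$ on $\Omega$. □

**Proposition 5.** *As $\mu\downarrow0$, $\inf_\Omega E(\cdot,\mu)=o(\mu)$.*

*Proof.* By (5) and Proposition 2(iii), some $w_\mu\in U$ satisfies

$$0\le\inf_\Omega E(\cdot,\mu)=q(w_\mu)-f^*+\frac{\lambda\mu}2\big(\|u^*\|^2-\|w_\mu\|^2\big).$$

Hence $q(w_\mu)\ge f^*-K\mu$, so every cluster point of $w_\mu$ is a certificate. It follows that $\liminf\|w_\mu\|\ge\|u^*\|$. Now divide the display by $\mu$ and use $q(w_\mu)\le f^*$. □

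## 3. Theoretical Results

For problem (3), the state equation (2) becomes

$$\dot x=-x+P_\Omega\big[x-\nabla g(x)-\lambda D^Tu\big],\qquad u=P_U(Dx/\mu),\qquad x(0)=x_0\in\Omega. \tag{6}$$

Write $G=\nabla g(x)+\lambda D^Tu$ and $Q=-\langle G,\dot x\rangle$. By (6), $Q$ is a locally Lipschitz function of $(x,\mu)$ for $\mu>0$. The *feedback network* consists of (6) and

$$\dot\mu=-\max\Big\{\mu^2,\ \mu-\frac Q\mu\Big\},\qquad\mu(0)=1. \tag{7}$$

We will use two immediate consequences of (7):

$$\mu\le|\dot\mu|+\frac Q\mu,\qquad\qquad Q\ge\mu^2\ \Longrightarrow\ \dot\mu=-\mu^2. \tag{8}$$

Along a solution, put $\Phi(t)=F(x(t),\mu(t))-f^*$. When arguments are omitted, $E$ and $\partial_\mu E$ are evaluated at $(x(t),\mu(t))$.

**Theorem 6.** *Equation (6), with either a schedule or the law (7), has a unique global solution, and $x(t)\in\Omega$. It satisfies*

$$\|\dot x\|^2\le Q\le-\dot\Phi,\qquad 0\le f(x)-f^*\le\Phi, \tag{9}$$

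$$F(x,\mu)-F(z,\mu)\le\langle G,x-z\rangle\le Q-\langle\dot x,x-z\rangle\qquad(z\in\Omega). \tag{10}$$

*Under (7) we have $-\mu\le\dot\mu\le-\mu^2$, so $\mu$ is a schedule with $e^{-t}\le\mu(t)\le1/(1+t)$.*

*Proof.* The vector field is locally Lipschitz, so there is a unique maximal solution. It remains in $\Omega$ by Proposition 2(ii). Proposition 2(i) gives $-G-\dot x\in N_\Omega(x+\dot x)$, that is,

$$\langle G+\dot x,x-z\rangle\le Q-\|\dot x\|^2\qquad(z\in\Omega).$$

Together with convexity this proves (10), and the choice $z=x$ gives $Q\ge\|\dot x\|^2$. Also $\dot\Phi=-Q+\dot\mu\,\partial_\mu F\le-Q$, which proves (9).

By the Cauchy–Schwarz inequality, $\|x(t)-x_0\|^2\le t\Phi(0)$. Under (7), the inequalities $\mu\le1$ and $Q\ge0$ give the stated bounds on $\dot\mu$ and $\mu$. On bounded time intervals, $(x,\mu)$ therefore stays in a compact subset of $\mathbb R^n\times(0,\infty)$. Hence the solution is global. □

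The law (7) does not guarantee an integrable schedule. The next theorem needs no integrability. Its proof compares $x$ with a running average of its past.

**Theorem 7.** *If $\mu$ is a schedule with $\mu(t)=O(1/t)$, then $x(t)$ converges to a point $x^*\in S$, and $\Phi(t)\le K\mu(t/2)+o(1/t)$.*

*Proof.* Choose $M$ such that $\nu(t):=M/(1+t)\ge2\mu(t)$ for all $t$, and set

$$\theta=\frac\mu\nu\le\frac12,\qquad\omega=\frac\theta{1-\theta},\qquad\alpha=\frac1{(1+t)(1-\theta)}.$$

Then $\dot\nu=\alpha(\mu-\nu)$. Since $\dot\mu\le0$,

$$\dot\omega=\frac{\dot\mu\nu-\mu\dot\nu}{(\nu-\mu)^2}\le\alpha\omega.$$

Define $a(t)$ and $r(t)$ by

$$\dot a=\alpha(x-a),\quad a(0)=x_0,\qquad\dot r=\alpha(E-r),\quad r(0)=E(x_0,M).$$

Apply Proposition 2(ii) to $(a,\nu,r)$ and the epigraph of $E$ over $\Omega\times[0,\infty)$. This gives $a\in\Omega$ and $r\ge E(a,\nu)\ge0$.

Fix $\bar x\in S$ and put $z=(1-\theta)\bar x+\theta a\in\Omega$. Since $(z,\mu)=(1-\theta)(\bar x,0)+\theta(a,\nu)$, joint convexity gives $E(z,\mu)\le\theta r$. By (10),

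$$\langle\dot x,x-z\rangle\le Q+\theta r-E.$$

Consider

$$H_{\bar x}=\frac12\|x-\bar x\|^2+\frac\omega2\|x-a\|^2+(1+t)r.$$

Using $x-\bar x+\omega(x-a)=(x-z)/(1-\theta)$, we obtain

$$\dot H_{\bar x}=\frac{\langle\dot x,x-z\rangle}{1-\theta}+\Big(\frac{\dot\omega}2-\alpha\omega\Big)\|x-a\|^2+\frac{E-\theta r}{1-\theta}\le2Q.$$

Thus $H_{\bar x}+2\Phi$ is nonnegative and nonincreasing. In particular it converges, and $x$ is bounded.

Next take $z=\bar x$ in (10) and integrate over $[t/2,t]$. Since $\Phi$ and $\mu$ are nonincreasing,

$$\Phi(t)\le K\mu(t/2)+\frac{2\Phi(t/2)+\|x(t/2)-\bar x\|^2}t. \tag{11}$$

So $\Phi\to0$, and all cluster points of $x$ lie in $S$.

Let $x'$ and $x''$ be cluster points. The functions $a$ and $r$ do not depend on $\bar x$, so $\|x-x'\|^2-\|x-x''\|^2=2(H_{x'}-H_{x''})$ converges. Its limit equals both $\|x'-x''\|^2$ and $-\|x'-x''\|^2$, whence $x'=x''=:x^*$. Finally, (11) with $\bar x=x^*$ gives the rate. □

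We control the speed through the regularized gap function of [13].

**Lemma 8.** *For every schedule, $\gamma:=Q-\frac12\|\dot x\|^2$ is locally Lipschitz, and*

$$\tfrac12\|\dot x\|^2\le\gamma\le Q,\qquad\dot\gamma\le\frac{K\dot\mu^2}{2\mu}.$$

*Proof.* The first two inequalities follow from (9). The functions $x$, $u$, and $G$ are locally Lipschitz in $t$, and

$$\gamma=\tfrac12\|G\|^2-\tfrac12\operatorname{dist}(x-G,\Omega)^2.$$

By Proposition 2(i), (9), and the monotonicity of $\nabla g$,

$$\dot\gamma=\langle G,\dot G\rangle+\langle G+\dot x,\dot x-\dot G\rangle=\|\dot x\|^2-Q-\langle\dot x,\dot G\rangle\le-\lambda\langle D\dot x,\dot u\rangle.$$

We have $Dx-\mu u\in N_U(u)$, and $N_U$ is monotone. Taking difference quotients gives $\langle D\dot x-\dot\mu u-\mu\dot u,\dot u\rangle\ge0$. Therefore

$$\dot\gamma\le-\lambda\mu\|\dot u\|^2-\lambda\dot\mu\langle u,\dot u\rangle\le\frac{\lambda\dot\mu^2\|u\|^2}{4\mu}\le\frac{K\dot\mu^2}{2\mu}.\qquad\square$$

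**Lemma 9.** *Suppose that (3) is polyhedral, $\mu$ is a schedule, and $\dot x\to0$. There is a constant $C$ such that, for each large $t$, some $(\bar x,\bar u)\in S\times U^*$ satisfies*

$$\|x-\bar x\|+\|u-\bar u\|\le C(\sqrt Q+\mu).$$

*Proof.* Projections onto polyhedra are piecewise affine, and hence so is

$$R(x,w)=\big(x-P_\Omega[x-\nabla_xL(x,w)],\ w-P_U[w+Dx]\big).$$

Its zeros are the saddle points of $L$. The first component of $R(x,u)$ is $-\dot x$. Since $u=P_U[u+Dx-\mu u]$, the second has norm at most $\mu\|u\|$. Apply Proposition 2(iv) and (9). □

We first strengthen [1, Theorem 7] for the unchanged network. Here $\mu$ is integrable, so convergence of $x$ and the objective rate are also within reach of the usual summability arguments. The speed estimate is the main addition.

**Theorem 10.** *Let $\mu(t)=e^{-t}$. Then $x(t)\to x^*\in S$, the function $W_0=\gamma+K\mu/2$ is nonincreasing, and*

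$$f(x(t))-f^*=o(1/t),\qquad\|\dot x(t)\|=o(1/t).$$

*If (3) is polyhedral, these two quantities and $\|x(t)-x^*\|$ decay exponentially.*

*Proof.* Theorem 7 gives convergence and $\Phi=o(1/t)$. Lemma 8 gives $\dot W_0\le0$. Hence

$$\frac t4\|\dot x(t)\|^2\le\int_{t/2}^tW_0\le\Phi(t/2)+Ke^{-t/2}=o(1/t).$$

In the polyhedral case, (10) with $z=\bar x$ from Lemma 9 gives $\Phi\le C'(Q+\mu)$ for large $t$. Since $\frac d{dt}(\Phi+\mu)\le-(Q+\mu)$, the function $\Phi$ decays exponentially. So does $W_0(t)\le\Phi(t-1)+K\mu(t-1)$. This bounds $\|\dot x\|$, and integration bounds $\|x-x^*\|$. □

The following is our main theorem.

**Theorem 11.** *For every $x_0\in\Omega$, the solution of the feedback network (6)–(7) has these properties:*

(i) *$x(t)\to x^*\in S$ and $u(t)\to u^*$;*

(ii) *$f(x(t))-f^*=O(\mu(t))$ and $\mu(t)=o(1/t)$;*

(iii) *$W=\max\{\gamma,\mu^2\}+K\mu^2/4$ is nonincreasing, and $\|\dot x(t)\|\le\sqrt{2W(t)}=o(1/t)$.*

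*Proof.* (i) Theorems 6 and 7 give $x(t)\to x^*\in S$. By (5), it suffices to show that the nonnegative $C^1$ function $\eta=E/\mu$ tends to zero. Put $J=Q/\mu^2$. Differentiation gives

$$\dot\eta=-\mu J+\frac{|\dot\mu|}\mu(\eta-\partial_\mu E). \tag{12}$$

Fix $\epsilon>0$. By Proposition 5 there are $z_0\in\Omega$ and $m>0$ with $E(z_0,m)\le\epsilon m/2$. Once $\mu(t)\le m$, the point

$$z(t)=x^*+\frac{\mu(t)}m(z_0-x^*)$$

lies in $\Omega$, and joint convexity gives $E(z,\mu)\le\epsilon\mu/2$. Moreover, $\delta(t):=\|x(t)-z(t)\|\to0$. By (9) and (10),

$$\eta-\frac\epsilon2\le\mu J+\delta\sqrt J\le(\mu+\delta)\max\{1,J\}.$$

Let $N=1+(K+1)/\epsilon$. Choose $t_0$ such that $\mu\le m$ and $\mu+\delta<1/(2N)$ for $t\ge t_0$. Whenever $t\ge t_0$ and $\eta\ge\epsilon$, we get

$$\max\{1,J\}>N\eta\ge\eta+K+1,$$

and hence $J>\eta+K+1$. At such times (8) gives $\dot\mu=-\mu^2$, and (4) and (12) give

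$$\dot\eta\le\mu(-J+\eta+K)<-\mu=\frac d{dt}\log\mu.$$

Since $\log\mu\to-\infty$, $\eta$ must fall below $\epsilon$ at some time after $t_0$. Since $\dot\eta<0$ at the level $\epsilon$, it then stays below. Thus $\eta\to0$.

(ii) By Definition 3, $\Phi\le(\eta+K)\mu=O(\mu)$. By (8), $1-J\le|\dot\mu|/\mu$. Combining this with (12),

$$\frac d{dt}\Big(t+\frac\eta\mu\Big)=1-J+\frac{|\dot\mu|}{\mu^2}(2\eta-\partial_\mu E)\le(\mu+2\eta-\partial_\mu E)\,\frac d{dt}\frac1\mu.$$

The factor $\mu+2\eta-\partial_\mu E$ tends to zero by (i) and (4), while $1/\mu$ increases to infinity. Integration yields $t\le t+\eta/\mu=o(1/\mu)$.

(iii) Where $\gamma>\mu^2$, we have $Q>\mu^2$ and so $\dot\mu=-\mu^2$. There Lemma 8 gives

$$\dot\gamma\le\frac{K\mu^3}2=-\frac K4\frac d{dt}\mu^2,$$

so $\dot W\le0$. Almost everywhere on the remaining set, $(\gamma-\mu^2)_+$ has derivative zero, and again $\dot W\le0$. Since $W\le Q+(1+K)\mu^2$,

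$$\frac t2W(t)\le\int_{t/2}^tW\le\Phi(t/2)+(1+K)\,t\,\mu(t/2)^2=o(1/t).\qquad\square$$

The law (7) contains no problem-dependent tuning constant. It nevertheless becomes exponentially fast on polyhedral problems.

**Theorem 12.** *If (3) is polyhedral, then the feedback network satisfies $\mu(t)=O(e^{-ct})$ for some $c>0$, and*

$$\|x-x^*\|+\|\dot x\|+\big(f(x)-f^*\big)+\|u-u^*\|^2=O(\mu).$$

*Consequently, for all large $t$, the set $\{i:|(Dx(t))_i|>\sqrt{\mu(t)}\}$ is the support of $Dx^*$.*

*Proof.* Put $\Sigma=Q/\mu+\mu=\mu(J+1)$, so that $\sqrt Q\le\Sigma/2$. All estimates below are for large $t$. By Theorem 11, Lemma 9 applies; let $(\bar x,\bar u)$ be the pair it provides.

Apply the gradient inequality for $E$ at $(x,\mu)$ to the point $(\bar x,0)$, and then use (10):

$$E-\mu\,\partial_\mu E\le\langle G,x-\bar x\rangle\le Q+\sqrt Q\,\|x-\bar x\|\le C_1(Q+\mu^2).$$

Since $\|u^*\|\le\|\bar u\|$ and $U$ is bounded, we also have $\partial_\mu E\le\frac\lambda2(\|\bar u\|^2-\|u\|^2)\le C'\Sigma$. Hence

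$$\eta-\partial_\mu E\le C_1\Sigma,\qquad\eta\le C_2\Sigma. \tag{13}$$

Next, $|\dot\mu|J\le|\dot\mu|+Q$. This is clear if $J\le1$, and otherwise $|\dot\mu|J=Q$ by (8). Once $C_1\mu\le1/2$, (12) and (13) therefore give

$$\dot\eta\le-\frac Q\mu+C_1|\dot\mu|(J+1)\le-\frac Q{2\mu}+2C_1|\dot\mu|.$$

Let $Z=\eta+(2C_1+1)\mu$. By (13), $Z\le C_3\Sigma$, and by (8), $\Sigma\le|\dot\mu|+2Q/\mu$. With $c=1/(4C_3)$ we obtain

$$\dot Z\le-\frac Q{2\mu}-|\dot\mu|\le-\frac\Sigma4\le-cZ. \tag{14}$$

Thus $\mu\le Z=O(e^{-ct})$.

If $Z\ge2C_3\mu$, then $J\ge1$, so $\frac d{dt}\log(Z/\mu)\le-c+\mu<0$. It follows that $Z=O(\mu)$. By (5), $\|u-u^*\|^2=O(\mu)$. By (14),

$$\|x(t)-x^*\|\le\int_t^\infty\sqrt Q\le\frac12\int_t^\infty\Sigma\le2Z(t).$$

Finally, $W\le(1+K)\mu\Sigma$ is nonincreasing and $\mu(t-1)\le e\,\mu(t)$. Hence

$$W(t)\le\int_{t-1}^tW\le4(1+K)\,\mu(t-1)Z(t-1)=O(\mu(t)^2).$$

This bounds the speed, and the objective bound is Theorem 11(ii). The support statement follows from $\|Dx-Dx^*\|=O(\mu)$. □

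## 4. Examples and Lower Bounds

Both examples are instances of (1), and we analyze them exactly.

**Example 1.** Let $f(x)=(x-\frac14)^2+|x|$ and $\Omega=\mathbb R$, so that $S=\{0\}$. The state equation is

$$\dot x=\tfrac12-2x-P_{[-1,1]}(x/\mu).$$

Its right side is decreasing in $x$ and vanishes at $x=\mu/(2+4\mu)$. For any schedule this zero is nonincreasing in $t$, so the solution with $x_0=1$ never falls below it. Hence

$$f(x(t))-f^*=x^2+\frac x2\ge\frac{\mu(t)}{4+8\mu(t)}. \tag{15}$$

If instead $\mu=e^{-t}$ and $x_0=1/6$, then $\dot x(0)=0$ although $x(t)\to0$. So the speed need not be nonincreasing, contrary to [1, Theorem 7(i)]. The argument there treats a time shift of a solution as a solution, which fails for a nonautonomous equation. The function $W_0$ of Theorem 10 is a monotone substitute.

**Example 2.** Let $\mu$ be a schedule with $\mu=O(1/t)$, and put $m=\mu(0)$. Take any sequence with $T_1\ge1$ and $T_{k+1}\ge2T_k$, and set

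$$\ell_k=5^{-k},\qquad\sigma_k=\frac{\ell_k}{2T_k}\qquad(k\ge1).$$

Then $\sigma_{k+1}\le\sigma_k/10$. Define the convex functions

$$\psi_0(\xi)=\sum_{k\text{ even}}\sigma_k(\xi-\ell_k)_+,\qquad\psi_1(\xi)=\sum_{k\text{ odd}}\sigma_k(\xi-\ell_k)_+,$$

$$\Psi(\xi,s)=\max\{\psi_0(\xi)+s/2,\ \psi_1(\xi)-s/2\}\ge\tfrac12\big(\psi_0(\xi)+\psi_1(\xi)\big).$$

Consider the problem in $\mathbb R^3$

$$\min\ |x_2|+|x_3|\quad\text{s.t. }x_3\ge m+\Psi(x_1,x_2),$$

and start from a feasible point with $x_1=1$. Here $f^*=m$ and $S=(-\infty,0]\times\{0\}\times\{m\}$. The state converges to a point of $S$ by Theorem 7.

Since $x_3\ge m\ge\mu$, we have $G=(0,u_1,1)$. Put $y=x+\dot x$. The inclusion $-G-\dot x\in N_\Omega(y)$ gives

$$\dot x_1=-\tau\pi_1,\qquad\dot x_2=-u_1-\tau\pi_2,\qquad\dot x_3=\tau-1 \tag{16}$$

for some $\tau\ge0$ and $\pi\in\partial\Psi(y_1,y_2)$. In particular, $\pi_1\ge0$ and $|\pi_2|\le\frac12$.

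From $Q\ge\dot x_2^2$ we get $\dot x_3\le|\dot x_2|-\dot x_2^2\le\frac14$. From $y_3\ge m$ we get $\dot x_3\ge m-x_3\to0$. Thus

$$1-o(1)\le\tau\le\tfrac54. \tag{17}$$

The coordinate $x_1$ is nonincreasing, and $y_1\le x_1$. While $x_1<5\ell_k$, we have $\pi_1\le\sum_{j\ge k}\sigma_j\le\frac{10}9\sigma_k$, so $|\dot x_1|\le2\sigma_k=\ell_k/T_k$. Let $s_k$ and $t_k$ be the first times at which $x_1$ equals $4\ell_k$ and $3\ell_k$, respectively. Then

$$s_k\ge T_k,\qquad t_k-s_k\ge1,\qquad2\ell_k\le y_1\le4\ell_k\ \text{ on }[s_k,t_k]. \tag{18}$$

**Theorem 13.** *Let $\varepsilon(t)>0$ tend to zero. There are a solvable instance of (1) in $\mathbb R^3$ and a feasible initial point such that, for both the original network and the feedback network,*

$$\limsup_{t\to\infty}\frac{t\,(f(x(t))-f^*)}{\varepsilon(t)}=\limsup_{t\to\infty}\frac{t\,\|\dot x(t)\|}{\varepsilon(t)}=\infty.$$

*Proof.* Use Example 2 with $m=1$, choosing $T_k$ so that $\varepsilon(t)\le\ell_k^3$ for $t\ge T_k$. This instance does not depend on the later values of $\mu$, so the analysis applies to both networks. At time $s_k$, feasibility and (18) give

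$$x_3-m\ge\tfrac32\sigma_k\ell_k\ge\frac{3\ell_k^2}{4s_k}.$$

Clearly $f(x)-f^*\ge x_3-m$. Also, (10) with $z=(0,0,m)$ gives

$$x_3-m\le F(x,\mu)-F(z,\mu)\le(\sqrt2+\|x-z\|)\,\|\dot x\|.$$

Since $x$ is bounded, both ratios at time $s_k$ are at least a fixed positive multiple of $1/\ell_k$. □

**Theorem 14.** *Let $\mu$ be a schedule prescribed independently of the problem.*

(i) *If $t\mu(t)\not\to0$, the objective error in Example 1 with $x_0=1$ is not $o(1/t)$.*

(ii) *If $t\mu(t)\to0$, there are a solvable instance of (1) in $\mathbb R^3$ and a feasible initial point for which $u(t)$ has no limit. This case includes every integrable schedule.*

*Thus no prescribed schedule gives the conclusions of Theorem 11 on all problems.*

*Proof.* Part (i) follows from (15).

For (ii), note first that $t\mu(t)\le2\int_{t/2}^t\mu\to0$ when $\mu$ is integrable. Use Example 2 and put $\Delta_k=\sigma_k\ell_k/2=\ell_k^2/(4T_k)$. Since $t\mu(t)\to0$, we can choose the $T_k$ so that $\mu(T_k)\le\Delta_k/8$. By (18), on $[s_k,t_k]$,

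$$(-1)^k\big(\psi_0(y_1)-\psi_1(y_1)\big)\ge\sigma_k\ell_k-4\ell_k\sum_{j>k}\sigma_j\ge\Delta_k. \tag{19}$$

Suppose that $u_1(t)\to\bar u$. If $|\bar u|=1$, then (16) and (17) give $\bar u\,\dot x_2\le-\frac38+o(1)$, which contradicts the convergence of $x$. So $|\bar u|<1$, and $|x_2|<\mu$ eventually. For large $k$ it follows that

$$|x_2|\le\Delta_k/8\quad\text{on }[s_k,t_k]. \tag{20}$$

Assume $\bar u\ge0$, and let $k$ be large and even. At each time in $[s_k,t_k]$ there are two possibilities.

- If $y_2>-\Delta_k$, then by (19) the first expression defining $\Psi$ is strictly the larger at $(y_1,y_2)$. Hence $\pi_2=\frac12$, and $\dot x_2=-u_1-\tau/2\le-\frac14$ by (17).
- If $y_2\le-\Delta_k$, then $\dot x_2=y_2-x_2\le-\frac78\Delta_k$ by (20).

In both cases $\dot x_2\le-\Delta_k/2$. The interval has length at least one, so $x_2$ drops by at least $\Delta_k/2$. This contradicts (20).

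If $\bar u<0$, the same argument with $k$ odd and the signs reversed gives $\dot x_2\ge\Delta_k/2$, again a contradiction. □

## 5. Conclusion

For solvable problems and feasible initial points, one feedback neuron turns the network of [1] into a solver for both the reconstruction problem and its dual. The objective error and the speed decay at the sharp rate $o(1/t)$. On polyhedral problems the convergence is exponential, without uniqueness, restricted isometry, or strict complementarity assumptions. No prescribed schedule provides these guarantees together. We do not claim that the feedback network is faster than the original one on every individual instance, and the exponent in Theorem 12 depends on the data.

## References

[1] Q. Li, Y. Liu, and L. Zhu, "Neural network for sparse reconstruction," *Mathematical Problems in Engineering*, vol. 2014, 2014.

[2] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Foundations of Computational Mathematics*, vol. 15, pp. 1315–1355, 2015.

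[3] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 119, pp. 235–259, 2003.

[4] W. Bian and X. Chen, "Neural network for nonsmooth, nonconvex constrained minimization via smooth approximation," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 25, pp. 545–556, 2014.

[5] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[6] H. Attouch, A. Cabot, and M.-O. Czarnecki, "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations," *Transactions of the American Mathematical Society*, vol. 370, pp. 755–790, 2018.

[7] S. Adly, J. J. Maulén, and E. Vilches, "Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization," arXiv:2601.15208, 2026.

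[8] X. Qu and W. Bian, "Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization," arXiv:2112.09304, 2021.

[9] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: monotonicity, exponential convergence, and applications," arXiv:2409.10664, 2024.

[10] H.-L. Li and Y.-B. Xiao, "Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems," arXiv:2610.39133, 2026.

[11] C. Zhang and X. Chen, "Smoothing projected gradient method and its application to stochastic linear complementarity problems," *SIAM Journal on Optimization*, vol. 20, pp. 627–649, 2009.

[12] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[13] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

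[14] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[15] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[16] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
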